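\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\pp}{\mathfrak{p}}
\newcommand{\vv}{\mathfrak{g}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\nH}[1]{\lVert #1\rVert_{\Htwo}}
\newcommand{\Ju}{J^{\mathrm{u}}}
\newcommand{\Jb}{J^{\mathrm{b}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Limits of $\Htwo$-Optimal Damping for the 1D Wave Equation\\ Using $N$ Dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

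\begin{document}
\maketitle

\begin{abstract}
Mlinari\'c, Gugercin, and Tomljanovi\'c studied how one viscous damper affects the $\Htwo$ norm of a forced string whose output is its average displacement. We determine how far this norm can be reduced by $N$ dampers of total viscosity at most $\Gamma\ge1$, for any fixed positive internal damping. Under boundary forcing, the optimal squared norm has order $\Gamma^{-1+2^{1-N}}$, with constants independent of $N$ and $\Gamma$. For fixed $N\ge2$ and $\Gamma\to\infty$, we also find the leading constant and the optimal positions and viscosities, which are asymptotically unique. The dampers form a cascade on separated scales near the forced end. The first has twice the impedance of the string, and the others share the budget in the ratio $1:2:4:\cdots$. Under uniform forcing, the optimal squared norm has order $N^{-3}+\Gamma^{-1}$. In both cases, the best distribution of viscous damping of total mass $\Gamma$ gives order $\Gamma^{-1}$. Matching it within a constant factor takes $\log_2\log\Gamma+O(1)$ dampers under boundary forcing, but order $\Gamma^{1/3}$ dampers under uniform forcing.
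\end{abstract}

\noindent\textbf{Keywords:} damping optimization, wave equation, $\Htwo$ norm, lower bounds, damper placement

\section{Introduction}

Let a string of unit length and stiffness, with internal damping $d>0$, carry dampers of viscosities $\vv_1,\dots,\vv_N\ge0$ at positions $0<\pp_1<\dots<\pp_N<1$. Starting from rest and driven by a scalar input $u$, its displacement $q$ satisfies
\begin{subequations}\label{eq:pde}
\begin{gather}
q_{tt}+(d+\mu)q_t=q_{xx}+b\,u(t),\qquad \mu=\sum_{j=1}^N\vv_j\delta_{\pp_j},\\
q(0,t)=b_Lu(t),\qquad q(1,t)=0,\qquad y(t)=\int_0^1q(x,t)\dd x.
\end{gather}
\end{subequations}
The choice $(b,b_L)=(1,0)$ is \emph{uniform forcing}, and $(b,b_L)=(0,1)$ is \emph{boundary forcing}. We write $H$ for the transfer function from $u$ to the average displacement $y$.

Mlinari\'c, Gugercin, and Tomljanovi\'c~\cite{MGT25} posed the problem of minimizing the $\Htwo$ and $\Hinf$ norms of $H$ for $N=1$. They noted that $H(0)$ does not depend on the damper, which bounds the $\Hinf$ norm from below, and they left open whether the $\Htwo$ norm has such a bound. Their $\Hinf$ bound persists for every $\mu$, so adding dampers cannot overcome it. For the $\Htwo$ norm, the answer depends on the number of dampers and on the viscosity available. We therefore study
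\begin{equation}\label{eq:J}
J_N(\Gamma)=\inf\bigl\{\nH{H}^2:\ \vv_1+\dots+\vv_N\le\Gamma\bigr\},
\end{equation}
where positions and viscosities both vary. As a benchmark, $J_\infty(\Gamma)$ denotes the infimum over all nonnegative Borel measures $\mu$ on $(0,1)$ of mass at most $\Gamma$. The superscripts $\mathrm u$ and $\mathrm b$ indicate the forcing. Zero viscosities are allowed, so $J_N$ is nonincreasing in $N$.

\subsection{Prior Work on Point Dampers for the Wave Equation}

The closest work is~\cite{MGT25}, which gives closed formulas for $H$ with one damper, computes their limit for infinite viscosity, and explores the two norms numerically. Free vibrations of a string with one point damper were analyzed in~\cite{BRT82,AHT01,CH08}. The special role of the viscosity $2$, twice the impedance of the string, is classical in that setting. So is that of the midpoint, which gives the fastest decay for a string with one fixed and one free end~\cite{AHT01}. Modal damping of a cable with two dampers was studied in~\cite{CJ07}. It is also well known that a very viscous damper acts as a rigid support; see, e.g.,~\cite{MK05}. Our constructions combine such supports with midpoint dampers of viscosity $2$.

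\subsection{Prior Work on Finite-dimensional Systems}

A constraint on the sum of the viscosities is customary in structural design; see, e.g.,~\cite{Tak97}. For discrete strings and rods, the best position of one damper under averaged free-vibration criteria is studied in~\cite{TV25}. Gradient methods for several dampers on a discretized string are developed in~\cite{TT26}. The question of how many dampers are needed to come close to the best performance is raised in~\cite{UGT26} for the average total energy, and is treated there by sparsity-promoting optimization. We are not aware of earlier results on the dependence of~\eqref{eq:J} on $N$ and $\Gamma$.

\subsection{Outline}

We prove the following for every fixed $d>0$. Here $\asymp$ denotes equality up to positive factors that depend only on $d$.
\begin{enumerate}
\item Under uniform forcing, $\Ju_N(\Gamma)\asymp N^{-3}+\Gamma^{-1}$ for all $N\ge1$ and $\Gamma\ge1$ (Theorem~\ref{thm:uniform}).
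\item Under boundary forcing, $\Jb_N(\Gamma)\asymp\Gamma^{-1+2^{1-N}}$ for all $N\ge1$ and $\Gamma\ge1$ (Theorem~\ref{thm:rate}). Thus the single-damper $\Htwo$ norm is bounded away from zero for both forcings, whereas a second damper makes it arbitrarily small under boundary forcing.
\item Under boundary forcing, for fixed $N\ge2$ and $\Gamma\to\infty$,
\[
\Jb_N(\Gamma)\sim2^{-N}\Bigl(\frac{2^{N+1}-4}{\Gamma}\Bigr)^{1-2^{1-N}}.
\]
An explicit configuration attains this asymptotic value. Every asymptotically optimal configuration agrees with it to leading order in all $2N$ parameters (Theorem~\ref{thm:sharp}).
\item For both forcings, $J_\infty(\Gamma)\asymp\Gamma^{-1}$ for $\Gamma\ge1$. This determines how many dampers are needed to match arbitrary viscous damping within a constant factor (Remark~\ref{rem:number}).
\end{enumerate}
Section~\ref{sec:wave} collects frequency domain estimates. Sections~\ref{sec:uniform} and~\ref{sec:boundary} treat the two forcings, and Section~\ref{sec:conc} concludes.

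\section{Wave Equation}\label{sec:wave}

This section defines the transfer functions and estimates the two pieces from which our configurations are assembled. Unless stated otherwise, $c$, $C$, $c_i$, and $C_i$ are positive constants depending only on $d$. We put
\[
\pp_0=0,\qquad \pp_{N+1}=1,\qquad l_j=\pp_{j+1}-\pp_j.
\]
A string of length $\ell$ and stiffness $k$, as in~\cite{MGT25}, reduces to~\eqref{eq:pde} on replacing $(d,\vv_j,\pp_j)$ by $(d\ell/\sqrt k,\vv_j/\sqrt k,\pp_j/\ell)$. Its squared $\Htwo$ norm is the normalized one times $\ell^3k^{-3/2}$ under uniform forcing, and times $\sqrt k/\ell$ under boundary forcing.

\subsection{Transfer Functions and Impulse Responses}

For $\re s\ge0$, let $z=\sqrt{s^2+ds}$ be the principal root, let $\theta=s/z$ for $s\neq0$, and define the symmetric bilinear form
\[
B_s(v,w)=\int_0^1(v'w'+z^2vw)\dd x+s\int vw\dd\mu.
\]
The displacement transfer function $G=G(\cdot,s)\in H^1(0,1)$ solves
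\begin{equation}\label{eq:weak}
G(0)=b_L,\qquad G(1)=0,\qquad B_s(G,w)=b\int_0^1w\dd x\quad\text{for all }w\in H_0^1(0,1),
\end{equation}
and $H(s)=\int_0^1G\dd x$. For point dampers, this means that $-G''+z^2G=b$ between the dampers and
\begin{equation}\label{eq:jump}
G'(\pp_j^+)-G'(\pp_j^-)=s\vv_jG(\pp_j).
\end{equation}
We have $\re\bigl(\bar sB_s(v,\bar v)\bigr)\ge|s|^2\bigl(d\int|v|^2\dd x+\int|v|^2\dd\mu\bigr)$, and $B_0$ is coercive. By the Fredholm alternative, \eqref{eq:weak} is uniquely solvable and $H$ is analytic on the closed right half-plane. The same inequality, applied to $v=G-b_L(1-x)$, gives $H(s)=O(1+|s|)$ there for each fixed $\mu$.

Suppose that
\[
\nH{H}^2=\frac1{2\pi}\int_{-\infty}^\infty|H(\ii\omega)|^2\dd\omega=\frac1\pi\int_0^\infty|H(\ii\omega)|^2\dd\omega
\]
is finite. The functions $H(s)/(1+\delta s)^2$, $\delta>0$, lie in the Hardy space and have norm at most $\nH H$, so $H$ lies in it too. Hence $H$ is the Laplace transform of a real impulse response $h\in L^2(0,\infty)$ with $\lVert h\rVert_{L^2}=\nH H$. The Cauchy--Schwarz inequality gives
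\begin{equation}\label{eq:point}
\nH H^2\ge2sH(s)^2,\qquad s>0.
\end{equation}
In proving lower bounds, we always assume that $\nH H$ is finite.

\subsection{A Segment Without Dampers}

Set
\[
S_l=\frac{\sinh(zl)}z,\qquad T_l=\frac{\tanh(zl/2)}z,\qquad \cD=(0,1]\cup\ii(0,1].
\]
The solution of $v''=z^2v$ on $(0,l)$ with end values $v_-$ and $v_+$ satisfies
\begin{equation}\label{eq:segment}
v(x)=\frac{v_-S_{l-x}+v_+S_x}{S_l},\qquad \int_0^lv\dd x=(v_-+v_+)T_l.
\end{equation}
For $s=\ii\omega$ with $\omega>0$, write $z=\xi+\ii\eta$. From $\eta^2=\omega^2+\xi^2$ and $2\xi\eta=d\omega$ we obtain
\begin{equation}\label{eq:z}
\frac{d\omega}{2\omega+d}\le\xi\le\frac d2,\qquad \omega\le\eta\le\omega+\frac d2,\qquad |\theta|\le1.
\end{equation}

\begin{lemma}\label{lem:segment}
Let $0<l\le1$.
\begin{enumerate}
\item[(i)] If $s\in\cD$, then $l\cos l\le|S_l|\le Cl$, $|\cosh(zl)|\ge\cos l$, and $|T_l-l/2|\le C|s|l$.
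\item[(ii)] Let $v\in H^1(0,l)$ vanish at one end. The numbers $\int_0^l(|v'|^2+z^2|v|^2)\dd x$ and $z\coth(zl)$ lie in the closed upper half-plane if $s\in\ii(0,\infty)$, and in the closed first quadrant if $s\in\cD$.
\item[(iii)] If $s=\ii\omega$ with $\omega\ge1$, then $|z|\asymp\omega$, $\re\theta\ge c$, and $|\sinh(zl)|\ge cl$. Moreover, for $0<a\le l^2$,
\begin{equation}\label{eq:tails}
\int_1^\infty|T_l|^2\dd\omega\le C,\qquad
\int_1^\infty\frac{a^2|T_l|^2}{|\sinh(za)|^2}\dd\omega\le Cl^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cD$ we have $\re z^2\ge-1$ and $|z|^2\le C|s|$. The product formulas for $\sinh$ and $\cosh$ then give $|S_l|\ge\sin l\ge l\cos l$ and $|\cosh(zl)|\ge\cos l$. Their Taylor series give the rest of~(i).

Part~(ii) follows from $\im z^2\ge0$ and the Poincar\'e inequality $\int|v'|^2\ge(\pi/2)^2\int|v|^2$. The number $z\coth(zl)$ is the value of the integral for $v=S_x/S_l$.

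For~(iii), use~\eqref{eq:z}, the identity $\re\theta=\omega\eta/|z|^2$, and $|\sinh(zl)|^2=\sinh^2(\xi l)+\sin^2(\eta l)$ with its analogue for $\cosh$. They give the pointwise claims, and more precisely
\[
|\sinh(zl)|\asymp l+|\sin(\omega l)|,\qquad |\cosh(zl)|\asymp l+|\cos(\omega l)|.
\]
Thus $|T_l|\le Cl$ on $[1,1/l]$, $|T_l|\le C/(\omega l)$ on $[1,\infty)$, and $a/|\sinh(za)|\le C/\omega$ on $[1,1/a]$. The integral of $(l+|\sin x|)^{-2}$ over any unit interval is at most $C/l$. Therefore
\begin{align*}
\int_{1/l}^\infty|T_l|^2\dd\omega&\le Cl\int_1^\infty\frac{\dd x}{x^2(l+|\cos(x/2)|)^2}\le C,\\
\int_{1/a}^\infty\frac{a^2\dd\omega}{\omega^2|\sinh(za)|^2}&\le Ca^3\int_1^\infty\frac{\dd x}{x^2(a+|\sin x|)^2}\le Ca^2.
\end{align*}
The first bound in~\eqref{eq:tails} follows. For the second, the ranges $[1,1/l]$, $[1/l,1/a]$, and $[1/a,\infty)$ contribute at most $Cl^2$, $Cl^2$, and $Ca^2/l^2\le Cl^2$, respectively.
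\end{proof}

\subsection{A Matched Cell}

A \emph{matched cell} is an interval of length $2a\le1$ whose only interior damper has viscosity $2$ and sits at its center. Put $E=\cosh(za)+\theta\sinh(za)$. By~\eqref{eq:jump} and~\eqref{eq:segment}, an unforced solution in the cell with end values $v_\pm$ has center value $(v_-+v_+)/(2E)$. Its integral is $(v_-+v_+)F_a$, where
\begin{equation}\label{eq:F}
F_a=\Bigl(1+\frac1E\Bigr)T_a=\frac{\sinh(za)+\theta(\cosh(za)-1)}{zE}.
\end{equation}
The uniformly forced solution with zero end values has mean
\begin{equation}\label{eq:M}
M_a=\frac1{z^2}\Bigl(1-\frac{\sinh(za)+2\theta(\cosh(za)-1)}{zaE}\Bigr).
\end{equation}
This is the case $\ell=2a$, $k=1$, $\pp=a$, $\vv=2$ of~\cite[Theorem~3.1]{MGT25}.

\begin{lemma}\label{lem:cell}
For $s=\ii\omega$ with $\omega>0$,
\[
|E|\ge c,\qquad |F_a|\le C\min(a,\omega^{-1}),\qquad |M_a|\le C\min(a,\omega^{-1})^2.
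\]
In particular, $\nH{F_a}^2\le Ca$ and $\nH{M_a}^2\le Ca^3$. As $a\to0$, the functions $\Omega\mapsto a^{-1}F_a(\ii\Omega/a)$ converge in $L^2(\mathbb R)$, and $\nH{F_a}^2\sim a$.
\end{lemma}

\begin{proof}
For $\omega\le1$, Lemma~\ref{lem:segment} gives $|E|=|S_a|\,|z\coth(za)+s|\ge|\cosh(za)|\ge\cos1$. For $\omega\ge1$,
\[
2|E|=|(1+\theta)e^{za}+(1-\theta)e^{-za}|\ge|1+\theta|-|1-\theta|\ge\re\theta\ge c.
\]
Let $\lambda=za$, whose real part is bounded. The numerator in~\eqref{eq:F} has modulus at most $C\min(|\lambda|,1)$. Likewise,
\[
a^{-2}\lambda^3EM_a=\lambda\cosh\lambda-\sinh\lambda+\theta(\lambda\sinh\lambda-2\cosh\lambda+2)
\]
has modulus at most $C\min(|\lambda|^3,|\lambda|)$. This proves the bounds. Finally, $a^{-1}F_a(\ii\Omega/a)$ tends pointwise to $(1-e^{-\ii\Omega})/(\ii\Omega)$, the Fourier transform of the indicator of $(0,1)$. Dominated convergence completes the proof.
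\end{proof}

\section{Uniform Forcing}\label{sec:uniform}

Here $b=1$ and $b_L=0$. The input excites the whole string at once, and equally spaced dampers turn out to be optimal up to a constant factor.

\begin{theorem}\label{thm:uniform}
Let $d>0$. For all $N\ge1$ and $\Gamma\ge1$,
\[
\Ju_N(\Gamma)\asymp N^{-3}+\Gamma^{-1},\qquad \Ju_\infty(\Gamma)\asymp\Gamma^{-1}.
\]
Moreover, every configuration of $N$ dampers satisfies
\begin{equation}\label{eq:uniform-floor}
\nH H^2\ge\frac1{8(N+1)(4N+4+d)^2}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} For $s>0$ the form $B_s$ is positive definite, so
\[
H(s)=\max_v\Bigl(2\int_0^1v\dd x-B_s(v,v)\Bigr),
\]
where $v$ ranges over real functions in $H_0^1(0,1)$. Let $v$ vanish at $\pp_0,\dots,\pp_{N+1}$ and solve $-v''+z^2v=1$ in between. This gives
\[
H(s)\ge\sum_{j=0}^N\frac{l_j-2T_{l_j}}{z^2}\ge\frac1{z^2}\Bigl(1-\frac{2(N+1)}z\Bigr).
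\]
At $s=4(N+1)$ the right side is at least $1/(2z^2)$, and~\eqref{eq:point} yields~\eqref{eq:uniform-floor}.

For an arbitrary measure of mass at most $\Gamma$, take $s=1/(1+d+\Gamma)$ and $v=x(1-x)$. Then $\int v\dd x=1/6$ and $B_s(v,v)\le1/3+1/16<1/2$. Maximizing over multiples of $v$ gives $H(s)\ge1/18$. Hence $\Ju_\infty(\Gamma)\ge c/\Gamma$.

\emph{Upper bounds.} If $\Gamma<8$, take $\mu=0$. Then $H=(1-2T_1)/z^2$, which has finite norm. If $\Gamma\ge8$, let $n=\min(\lceil N/2\rceil,\lfloor\Gamma^{1/3}\rfloor)$. Divide the string into $n$ matched cells with $a=1/(2n)$, and put a damper of viscosity $\vv=\Gamma/(2n)$ at each of the $n-1$ junctions. This uses $2n-1\le N$ dampers, of total viscosity at most $2n+\Gamma/2\le\Gamma$.

Fix $s=\ii\omega$ with $\omega>0$, and let $w_i$ be the value of $G$ at the $i$th junction. Write $G=G^0+V$ with $V=\sum_iw_i\phi_i$. Here $G^0$ solves the forced equation in each cell with zero end values. The function $\phi_i$ solves the unforced equation in each cell, equals $1$ at the $i$th junction, and vanishes at all other cell ends. Thus
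\[
H=M_a+2F_a\sum_iw_i.
\]
We have $B_s(\phi_i,v)=0$ whenever $v$ vanishes at all cell ends. Put $W=\sum_i\bar w_i\phi_i$ and apply this to $v=G^0$ and $v=\overline V-W$. It gives
\[
B_s(V,\overline V)=B_s(V,W)=B_s(G,W)=2F_a\sum_i\bar w_i.
\]
The imaginary part of the left side is at least $\omega\vv\sum_i|w_i|^2\ge\omega\vv|\sum_iw_i|^2/n$. By Lemma~\ref{lem:cell},
\[
|H-M_a|\le\frac{4n|F_a|^2}{\omega\vv}\le\frac C{\Gamma\omega}.
\]
We use this for $\omega\ge1/\Gamma$. For $\omega\le1/\Gamma$, the real part of $B_s(G,\overline G)=\overline H$ gives $|H|\le1/(\pi^2-1)$. Integration yields $\nH H^2\le C(a^3+\Gamma^{-1})\le C(N^{-3}+\Gamma^{-1})$. Letting $N\to\infty$ bounds $\Ju_\infty$ as well.
\end{proof}

For $N=1$, inequality~\eqref{eq:uniform-floor} supplies the lower bound left open in the discussion after~\cite[Lemma~3.2]{MGT25}.

\section{Boundary Forcing}\label{sec:boundary}

Now $b=0$ and $b_L=1$. We use the notation
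\[
w_j=G(\pp_j,s),\qquad \tau_j=\vv_j\pp_j,\qquad m_j=\tau_1+\dots+\tau_j,
\]
so that $w_0=1$ and $w_{N+1}=0$. By~\eqref{eq:segment},
\begin{equation}\label{eq:split}
H=\sum_{j=0}^NH_j,\qquad H_j=(w_j+w_{j+1})T_{l_j}.
\end{equation}

The following picture guides the proofs. A strong damper at $\pp_j\ll\pp_{j+1}$ acts as a low-pass filter, $w_j\approx1/(1+\tau_js)$. The segment behind it then contributes about $\pp_{j+1}^2/(8\tau_j)$ to the squared norm. The segment at the forced end is not shielded in this way. Making it a matched cell uses one damper and contributes about $\pp_2/2$. This suggests the reduced objective
\begin{equation}\label{eq:Phi}
\Phi(\pp,\vv)=\frac{\pp_2}2+\sum_{j=2}^N\frac{\pp_{j+1}^2}{8\vv_j\pp_j}.
\end{equation}
We prove lower bounds for all configurations in Section~\ref{sec:lower} and upper bounds for cascades in Section~\ref{sec:cascade}. They give the optimal rate in Section~\ref{sec:rate}. In Section~\ref{sec:limit} we show that minimizing $\Phi$ solves the full problem asymptotically.

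\subsection{Lower Bounds for Arbitrary Configurations}\label{sec:lower}

For $0<L\le1$, let $K_L(x,x')=\min(x,x')\,(1-\max(x,x')/L)$ be the Dirichlet Green's function of $(0,L)$. For $0\le x\le L$,
\begin{equation}\label{eq:green}
G(x)=1-\frac xL+\frac xLG(L)-\int_{(0,L)}K_L(x,x')G(x')\bigl(z^2\dd x'+s\dd\mu(x')\bigr).
\end{equation}

\begin{lemma}\label{lem:moment}
Let $\mu$ be any finite nonnegative measure, let $0<L\le1$, and put $m=\int_{(0,L)}x\dd\mu$. Then
\[
\nH H^2\ge\frac{L^2}{16((1+d)L+m)}.
\]
\end{lemma}

\begin{proof}
Take $s=\frac12((1+d)L+m)^{-1}$. Testing~\eqref{eq:weak} with $\min(G,0)$ and $\max(G-1,0)$ shows that $0\le G\le1$. Integrate~\eqref{eq:green}, using $\int_0^LK_L(x,x')\dd x=x'(L-x')/2$ and $z^2L^2\le s(1+d)L$. We obtain
\[
H(s)\ge\int_0^LG\dd x\ge\frac L2\Bigl(1-\frac{z^2L^2}6-sm\Bigr)\ge\frac L4.
\]
The claim follows from~\eqref{eq:point}.
\end{proof}

The next lemma shows that the first damper cannot make the response small before the wave reaches the second. Let $r=\vv_1/(\vv_1+2)$ and define
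\begin{equation}\label{eq:h0}
h_0(t)=\begin{cases}
1,&2n\pp_1<t<(2n+1)\pp_1,\quad n\ge0,\\
1-2r^n,&(2n-1)\pp_1<t<2n\pp_1,\quad n\ge1.
\end{cases}
\end{equation}
The first case occupies at least half of every interval $(0,t_0)$, so
\begin{equation}\label{eq:half}
\int_0^{t_0}h_0^2\dd t\ge\frac{t_0}2.
\end{equation}

\begin{lemma}\label{lem:short}
There is $c_0>0$ such that every configuration of $N\ge1$ dampers with $\nH H<\infty$ satisfies
\[
\lVert h-h_0\rVert_{L^2(0,t_0)}\le Ct_0^{3/2}\qquad\text{for }0<t_0\le\min(\pp_2,c_0).
\]
Consequently, $\nH H^2\ge c\,\pp_2$.
\end{lemma}

\begin{proof}
For a smooth input supported in $t>0$, the energy in the region $x>t$ is nonincreasing, so $q$ vanishes there. Hence $h$ agrees on $(0,t_0)$ with the impulse response $\tilde h$ of a semi-infinite string that carries only the first damper and has output $\int_0^\infty q\dd x$. If $\pp_1\ge t_0$, we may also set $\vv_1=0$, which changes neither $h$ nor $h_0$ on $(0,t_0)$.

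Solving~\eqref{eq:jump} with a multiple of $e^{-zx}$ for $x>\pp_1$ shows that $\tilde h$ has Laplace transform $1/z-W_d$, where
\[
W_d=\frac{\theta\vv_1e^{-z\pp_1}(1-e^{-z\pp_1})}{z\bigl(1+\frac12\theta\vv_1(1-e^{-2z\pp_1})\bigr)}.
\]
For $d=0$ we have $z=s$ and $\theta=1$, and a geometric series gives
\[
W_0=\frac2s\sum_{n\ge1}r^n\bigl(e^{-(2n-1)s\pp_1}-e^{-2ns\pp_1}\bigr).
\]
Thus $1/s-W_0$ is the Laplace transform of $h_0$.

We compare the two transforms on the line $\re s=1/t_0$. There $|z-s|\le d$, so $z/s$ and $\theta$ are $1+O(t_0)$. If $\vv_1=0$, then $W_d=W_0=0$. Otherwise $\pp_1<t_0$, and for $\lambda\in\{\pp_1,2\pp_1\}$,
\[
|e^{-z\lambda}-e^{-s\lambda}|\le C\lambda e^{-\lambda/t_0}\le Ct_0(1-e^{-\lambda/t_0})\le Ct_0|1-e^{-s\lambda}|.
\]
So each of $e^{-z\pp_1}$, $1-e^{-z\pp_1}$, and $1-e^{-2z\pp_1}$ equals its value at $d=0$ times $1+O(t_0)$. The same holds for the denominator of $W_d$, because $\re(1-e^{-2s\pp_1})\ge0$. For small $c_0$ we conclude that
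\[
\Bigl|\Bigl(\frac1z-W_d\Bigr)-\Bigl(\frac1s-W_0\Bigr)\Bigr|\le Ct_0\Bigl(\frac1{|s|}+|W_0|\Bigr),
\]
uniformly in $\pp_1$ and $\vv_1$. Both $1/s$ and $W_0$ are transforms of functions bounded by $2$. Plancherel's theorem therefore gives $\lVert e^{-t/t_0}(\tilde h-h_0)\rVert_{L^2(0,\infty)}\le Ct_0^{3/2}$, which proves the first claim. For the second, take $t_0=c_1\pp_2$ with $c_1$ small and use~\eqref{eq:half}.
\end{proof}

\subsection{Upper Bounds for Damper Cascades}\label{sec:cascade}

We first bound the attenuation at one damper, regardless of what lies behind it.

\begin{lemma}\label{lem:nodes}
Consider any configuration, and let $1\le j\le N$. For $s=\ii\omega$ with $\omega>0$,
\begin{equation}\label{eq:high}
\omega\vv_j|S_{l_{j-1}}|\,|w_j|\le|w_{j-1}|.
\end{equation}
For $s\in\cD$, we have $\sup_x|G|\le C$ and
\begin{equation}\label{eq:low}
|w_i|\le\frac2{\max(1,|s|\vv_jl_{j-1})}\qquad\text{for all }i\ge j.
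\end{equation}
\end{lemma}

\begin{proof}
Put $l=l_{j-1}$. By~\eqref{eq:segment}, $G'(\pp_j^-)=(w_j\cosh(zl)-w_{j-1})/S_l$. Insert this in~\eqref{eq:jump}, multiply by $\bar w_j$, and integrate by parts over $(\pp_j,1)$. The result is
\[
\frac{w_{j-1}\bar w_j}{S_l}=z\coth(zl)|w_j|^2+\int_{\pp_j}^1(|G'|^2+z^2|G|^2)\dd x+s\sum_{i=j}^N\vv_i|w_i|^2.
\]
For $s=\ii\omega$, all terms on the right have nonnegative imaginary part by Lemma~\ref{lem:segment}(ii). This gives~\eqref{eq:high}. For $s\in\cD$ they all lie in the first quadrant, so the modulus of the sum is at least that of each term. By Lemma~\ref{lem:segment}(i),
\[
\cos(l)\max(1,|s|\vv_jl)\,|w_j|\le|w_{j-1}|.
\]
Iterating and using $\prod_i\cos l_i\ge\cos\sum_il_i=\cos1>1/2$ proves~\eqref{eq:low}. The bound on $G$ then follows from~\eqref{eq:segment}.
\end{proof}

We call a configuration with $N\ge2$ a \emph{cascade} if, with $a=\pp_1$,
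\begin{equation}\label{eq:cascade}
\vv_1=2,\quad \pp_2=2a,\quad \pp_3\ge2\sqrt a,\qquad
\pp_{j+1}\ge2\pp_j\ \text{ and }\ \tau_j\ge\tau_*\quad(2\le j\le N).
\end{equation}
The constant $\tau_*\ge1$ depends only on $d$ and is fixed in the next proof. The main point of that proof is that the resonances of the segments between the strong dampers contribute little.

\begin{lemma}\label{lem:cascade}
For a cascade, $H=F_a+w_2F_a+\sum_{j=2}^NH_j$. Here $\nH{w_2F_a}^2\le Ca/\tau_2$, and for $2\le j\le N$,
\begin{equation}\label{eq:Hj}
|H_j(\ii\omega)|\le\frac{C\pp_{j+1}}{1+\omega\tau_j}\quad(0<\omega\le1),\qquad
\int_1^\infty|H_j(\ii\omega)|^2\dd\omega\le\frac{C\pp_{j+1}^2}{\tau_j^2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
\nH H\le C\Bigl(\sqrt a+\sum_{j=2}^N\frac{\pp_{j+1}}{\sqrt{\tau_j}}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The decomposition holds because $(0,\pp_2)$ is a matched cell. For $j\ge2$ we have $\vv_jl_{j-1}\ge\tau_j/2$. So~\eqref{eq:low} gives $|w_j|+|w_{j+1}|\le C/(1+\omega\tau_j)$ for $\omega\le1$, and the first bound in~\eqref{eq:Hj} follows.

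Let $\omega\ge1$. By~\eqref{eq:high} and Lemma~\ref{lem:segment}(iii), $|w_j|\le C_1|w_{j-1}|/\tau_j$ for $2\le j\le N$. By Lemma~\ref{lem:cell}, $|w_1|=|1+w_2|/|2E|\le C_2(1+|w_2|)$. Choose $\tau_*=\max(1,C_1,2C_1C_2)$. Then $2C_2\ge|w_1|\ge|w_2|\ge\cdots$. A second use of~\eqref{eq:high} gives $|w_2|\le Ca/(\tau_2|\sinh(za)|)$. Since $|w_j|\le C_1|w_2|/\tau_j$ for $j\ge3$, we obtain
\[
|w_j|+|w_{j+1}|\le\frac{Ca}{\tau_j|\sinh(za)|},\qquad 2\le j\le N.
\]
As $l_j\ge\pp_3/2\ge\sqrt a$, the second bound in~\eqref{eq:Hj} follows from~\eqref{eq:tails}.

Finally, $|w_2F_a|\le Ca/(1+\omega\tau_2)$ for $\omega\le1$, and $|w_2F_a|\le C|F_a|/\tau_2$ for $\omega\ge1$. This bounds $\nH{w_2F_a}$, and the triangle inequality gives~\eqref{eq:upper}.
\end{proof}

\subsection{The Optimal Rate for Any Number of Dampers}\label{sec:rate}

\begin{theorem}\label{thm:rate}
Let $d>0$. For all $N\ge1$ and $\Gamma\ge1$,
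\[
\Jb_N(\Gamma)\asymp\Gamma^{-1+2^{1-N}},\qquad \Jb_\infty(\Gamma)\asymp\Gamma^{-1},
\]
with constants that depend only on $d$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Take any admissible configuration, and let $X=C_3\nH H^2$ with $C_3$ large. Lemma~\ref{lem:short} gives $\pp_2\le X$. For $2\le j\le N$, apply Lemma~\ref{lem:moment} with $L=\pp_{j+1}$, so that $m=m_j\le\Gamma\pp_j$. It gives $\pp_{j+1}^2\le\frac12X(\pp_{j+1}+\Gamma\pp_j)$, and hence
\[
\pp_{j+1}\le\max\bigl(X,\sqrt{X\Gamma\pp_j}\bigr).
\]
By induction,
\begin{equation}\label{eq:positions}
\pp_j\le C_3\nH H^2\,\Gamma^{1-2^{2-j}},\qquad 2\le j\le N+1.
\end{equation}
Since $\pp_{N+1}=1$, this is the lower bound for $\Jb_N$. The one for $\Jb_\infty$ is Lemma~\ref{lem:moment} with $L=1$.

\emph{Upper bounds.} Let $\Lambda=4\tau_*$. If $N=1$ or $\Gamma<\Lambda^2$, it suffices to take $\mu=0$, for which $\nH H=\nH{T_1}\le C$. Otherwise, let $n\in\{2,\dots,N\}$ be the largest integer with $\kappa:=\Gamma^{2^{1-n}}\ge\Lambda$. Either $n=N$ or $\kappa<\Lambda^2$, so
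\[
\eps:=\kappa/\Gamma\le\Lambda^2\Gamma^{-1+2^{1-N}}.
\]
The numbers $P_j=\kappa\Gamma^{-2^{2-j}}$ are increasing and satisfy
\begin{equation}\label{eq:P}
P_2=\eps,\qquad P_{j+1}^2=\kappa P_j,\qquad P_{n+1}=1.
\end{equation}
We use $n$ dampers, with
\begin{gather*}
\pp_1=\eps/2,\qquad \pp_2=P_2,\qquad \pp_3=P_3,\qquad \pp_j=4^{j-n-1}P_j\quad(4\le j\le n+1),\\
\vv_1=2,\qquad \vv_2=\Gamma/4,\qquad \vv_j=2^{j-n-2}\Gamma\quad(3\le j\le n).
\end{gather*}
Here $\pp_{n+1}=1$ is the end of the string. The total viscosity is at most $2+3\Gamma/4\le\Gamma$.

We check~\eqref{eq:cascade}. First, $\pp_3^2=2\kappa\pp_1\ge4\pp_1$ and $\pp_3/\pp_2=\sqrt\Gamma\ge2$. If $n\ge3$, then $\pp_4/\pp_3=4^{3-n}\kappa^{2^{n-3}}\ge4$, because $\kappa\ge4$ and $2^{n-3}\ge n-2$. All later ratios are at least $4$. Next, $\tau_2=\kappa/4\ge\tau_*$. If $n\ge3$, then $\tau_3=2^{1-n}\kappa^{1+2^{n-2}}\ge\kappa$, and $\tau_j$ increases for $j\ge3$.

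By~\eqref{eq:P}, $\pp_3^2/\tau_2=4\eps$ and $\pp_{j+1}^2/\tau_j\le16\cdot2^{j-n}\eps$ for $3\le j\le n$. The sum in~\eqref{eq:upper} is thus dominated by a geometric series, and $\nH H^2\le C\eps$. Letting $N\to\infty$ gives $\Jb_\infty(\Gamma)\le C/\Gamma$.
\end{proof}

The exponents for $N=1,2,3,4,\dots$ are $0,\frac12,\frac34,\frac78,\dots$, so each added damper halves the distance to the best possible exponent $1$. The recursion in~\eqref{eq:P}, and the double logarithm it produces below, are familiar from an unrelated problem, the choice of batch times for bandits~\cite{PRCS16}.

\begin{remark}\label{rem:number}
Let $N=N(\Gamma)$ and $\Gamma\to\infty$. By Theorem~\ref{thm:rate}, $\Jb_N/\Jb_\infty$ stays bounded if and only if $N\ge\log_2\log\Gamma-O(1)$. By Theorem~\ref{thm:uniform}, $\Ju_N/\Ju_\infty$ stays bounded if and only if $\Gamma^{1/3}=O(N)$.

Under boundary forcing, these few dampers do better than spreading the budget evenly. Indeed, $\mu=\Gamma\dd x$ gives $H=\tanh(\zeta/2)/\zeta$ with $\zeta^2=s^2+(d+\Gamma)s$. For $s=\ii\omega$ and $1/\Gamma\le\omega\le1$, we have $|\zeta|^2\asymp\Gamma\omega$ and $\re\zeta\ge c$. Hence $\nH H^2\ge c\,\Gamma^{-1}\log\Gamma$.
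\end{remark}

\subsection{Analysis of the Large Viscosity Limit}\label{sec:limit}

We now fix $N\ge2$ and consider sequences of admissible configurations with $\Gamma\to\infty$. In this subsection, implied constants may depend on $N$ and on the sequence. Let $\kappa=\Gamma^{2^{1-N}}$, $\eps=\kappa/\Gamma$, and $P_j=\kappa\Gamma^{-2^{2-j}}$, so that~\eqref{eq:P} holds with $n=N$. Call a sequence \emph{separated} if
\[
\pp_j\asymp P_j\quad\text{and}\quad m_j\asymp\Gamma P_j,\qquad 2\le j\le N.
\]
Then $\pp_j/\pp_{j+1}\to0$ and $m_j\to\infty$ for $2\le j\le N$. For $3\le j\le N$, we also have $m_{j-1}/m_j\to0$, and hence $m_j\sim\tau_j$.

\begin{lemma}\label{lem:limit}
Consider a separated sequence along which $\beta_2=\lim\tau_1\tau_2(1-\pp_1/\pp_2)/m_2^2\in[0,\frac14]$ exists, and put $\beta_j=0$ for $j\ge3$. Fix $2\le j\le N$ and $\sigma\in(0,\infty)\cup\ii(0,\infty)$. Then
\[
\lim\frac{H(\sigma/m_j)}{\pp_{j+1}}=\lim\frac{H_j(\sigma/m_j)}{\pp_{j+1}}=\frac1{2(1+\sigma+\beta_j\sigma^2)}.
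\]
\end{lemma}

\begin{proof}
The point $s=\sigma/m_j$ tends to zero and eventually lies in $\cD$, so $G$ is uniformly bounded by Lemma~\ref{lem:nodes}. Use~\eqref{eq:green} with $L=\pp_{j+1}$. Since $\pp_j/L\to0$, $z\to0$, and $|s|m_j=|\sigma|$, we get
\[
w_i=1-s\sum_{k=1}^j\vv_k\min(\pp_i,\pp_k)\,w_k+o(1),\qquad 1\le i\le j.
\]
For $j\ge3$, the equation with $i=j$ reads $(1+\sigma)w_j=1+o(1)$. For $j=2$, the two equations are
\[
(1+s\tau_1)w_1+s\tau_2\frac{\pp_1}{\pp_2}w_2=1+o(1),\qquad
s\tau_1w_1+(1+s\tau_2)w_2=1+o(1),
\]
and we eliminate $w_1$. In both cases, $w_j\to1/(1+\sigma+\beta_j\sigma^2)$.

If $j<N$, then $\vv_{j+1}l_j\sim m_{j+1}$. For all $i>j$, inequality~\eqref{eq:low} therefore gives
\[
w_i=O(m_j/m_{j+1})=O(P_j/P_{j+1})=O(P_{j+1}/\kappa)=o(\pp_{j+1}).
\]
If $j=N$, then $w_{j+1}=0$. So the terms of~\eqref{eq:split} with index above $j$ sum to $o(\pp_{j+1})$. Those with index below $j$ sum to $O(\pp_j)=o(\pp_{j+1})$. Finally, $T_{l_j}\sim\pp_{j+1}/2$ by Lemma~\ref{lem:segment}(i).
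\end{proof}

The function $1/(1+\sigma+\beta\sigma^2)$ has squared $\Htwo$ norm $1/2$ for every $\beta\ge0$. The limit in Lemma~\ref{lem:limit} thus has squared norm $1/8$, even if the first damper takes a large share of the budget.

\begin{theorem}\label{thm:sharp}
Fix $d>0$ and $N\ge2$. Put $\gamma=(\Gamma-2)/(2^{N+1}-4)$ and
\begin{equation}\label{eq:star}
\vv_1^*=2,\quad \pp_1^*=\tfrac12\pp_2^*,\qquad
\vv_j^*=2^j\gamma,\quad \pp_j^*=4^{j-N-1}\gamma^{2^{1-N}-2^{2-j}}\quad(2\le j\le N).
\end{equation}
As $\Gamma\to\infty$,
\[
\Jb_N(\Gamma)\sim\Phi^*:=2^{-N}\gamma^{-1+2^{1-N}},
\]
and the configuration~\eqref{eq:star} has $\nH H^2\sim\Phi^*$. Conversely, every sequence of admissible configurations with $\nH H^2\sim\Phi^*$ satisfies $\pp_j/\pp_j^*\to1$ and $\vv_j/\vv_j^*\to1$ for $j=1,\dots,N$.
\end{theorem}

\begin{proof}
Let $\nu_1=2^{1-N}$ and $\nu_j=2^{j-N-1}$ for $2\le j\le N$. These weights sum to $1$. With $\pp_{N+1}^*=1$, substitution gives
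\begin{equation}\label{eq:weights}
\frac{\pp_2^*}2=\nu_1\Phi^*,\qquad \frac{(\pp_{j+1}^*)^2}{8\vv_j^*\pp_j^*}=\nu_j\Phi^*\quad(2\le j\le N).
\end{equation}
In particular, $\Phi(\pp^*,\vv^*)=\Phi^*\asymp\eps$.

\emph{Step 1: the upper bound.} The configuration~\eqref{eq:star} has total viscosity $\Gamma$. It is a cascade for large $\Gamma$, and it is separated with $\beta_2=0$ and $m_2\sim\tau_2$. By Lemma~\ref{lem:limit}, for $2\le j\le N$ and $\Omega\ne0$,
\[
\frac{H_j(\ii\Omega/m_j)}{\pp_{j+1}}\to\frac1{2(1+\ii\Omega)}.
\]
By~\eqref{eq:Hj}, the left side is $O(1/(1+|\Omega|))$ on $|\Omega|\le m_j$, and its squared $L^2$ norm on $|\Omega|>m_j$ is $O(m_j/\tau_j^2)=o(1)$. So the convergence holds in $L^2(\mathbb R)$. Lemma~\ref{lem:cell} gives the corresponding statement for $F_a$ on the scale $a$.

The ratios of consecutive scales $a,m_2,\dots,m_N$ tend to infinity, and unitary dilations of a fixed $L^2$ function tend weakly to zero. Hence $F_a,H_2,\dots,H_N$ are asymptotically orthogonal. Since $\nH{w_2F_a}^2=o(a)$, Lemma~\ref{lem:cascade} yields
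\[
\nH H^2\sim a+\sum_{j=2}^N\frac{\pp_{j+1}^2}{8\tau_j}=\Phi^*.
\]

\emph{Step 2: good configurations are separated.} From now on, consider any admissible sequence with $\nH H^2=O(\eps)$. By~\eqref{eq:positions}, $\pp_j=O(P_j)$ for $j\ge2$. We argue downward from $\pp_{N+1}=P_{N+1}$. Suppose that $2\le j\le N$ and $\pp_{j+1}\asymp P_{j+1}$. Then $\nH H^2=o(\pp_{j+1})$, so Lemma~\ref{lem:moment} with $L=\pp_{j+1}$ eventually gives $m_j\ge\pp_{j+1}^2/(32\nH H^2)$. This is at least a constant times $P_{j+1}^2/\eps=\Gamma P_j$. Since $m_j\le\Gamma\pp_j=O(\Gamma P_j)$, we get $m_j\asymp\Gamma P_j$ and $\pp_j\asymp P_j$.

\emph{Step 3: the scales contribute additively.} We claim that
\begin{equation}\label{eq:additive}
\nH H^2\ge\int_0^{\pp_2}h_0^2\dd t+\sum_{j=2}^N\frac{\pp_{j+1}^2}{8m_j}-o(\eps).
\end{equation}
It suffices to prove this along subsequences for which $\beta_2$ exists. For $2\le j\le N$, the functions $f_j(t)=m_jh(m_jt)/\pp_{j+1}$ are bounded in $L^2(0,\infty)$, because $\pp_{j+1}^2/m_j\asymp\eps$. By Lemma~\ref{lem:limit}, their Laplace transforms converge at every $\sigma>0$. The functions $e^{-\sigma t}$ span a dense subspace, so $f_j$ converges weakly to a function $f_j^\infty$ of squared norm $1/8$. For fixed $\delta\in(0,1)$, weak lower semicontinuity gives
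\[
\int_{\delta m_j}^{m_j/\delta}h^2\dd t\ge\frac{\pp_{j+1}^2}{m_j}\Bigl(\int_\delta^{1/\delta}(f_j^\infty)^2\dd t-o(1)\Bigr).
\]
Lemma~\ref{lem:short} gives $\int_0^{\pp_2}h^2\dd t=\int_0^{\pp_2}h_0^2\dd t+O(\eps^2)$. The intervals $(0,\pp_2)$ and $(\delta m_j,m_j/\delta)$, $2\le j\le N$, are eventually disjoint. Adding the estimates and then letting $\delta\to0$ proves~\eqref{eq:additive}.

Put $\tilde\vv_2=m_2/\pp_2\le\vv_1+\vv_2$ and $\tilde\vv_j=\vv_j$ for $j\ge3$. Then $\sum_{j\ge2}\tilde\vv_j\le\Gamma$ and $m_j\sim\tilde\vv_j\pp_j$. So~\eqref{eq:additive} becomes
\begin{equation}\label{eq:reduced}
\nH H^2\ge\Phi(\pp,\tilde\vv)+\Delta-o(\eps),\qquad \Delta=\int_0^{\pp_2}h_0^2\dd t-\frac{\pp_2}2,
\end{equation}
where $\Delta\ge0$ by~\eqref{eq:half}.

\emph{Step 4: minimizing $\Phi$.} Let $x_j=\pp_j/\pp_j^*$ and $y_j=\tilde\vv_j/\vv_j^*$. Put $t_1=x_2$ and $t_j=x_{j+1}^2/(x_jy_j)$ for $2\le j\le N$. By~\eqref{eq:weights}, $\Phi(\pp,\tilde\vv)=\Phi^*\sum_j\nu_jt_j$. Since $\nu_1=\nu_2$, $\nu_{j+1}=2\nu_j$ for $2\le j<N$, and $x_{N+1}=1$, we have
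\[
\sum_{j=1}^N\nu_j\log t_j=-\sum_{j=2}^N\nu_j\log y_j.
\]
The budget constraint gives $\sum_{j\ge2}\nu_j(y_j-1)\le o(1)$. In terms of $\psi(t)=t-1-\log t\ge0$, it follows that
\begin{equation}\label{eq:stable}
\frac{\Phi(\pp,\tilde\vv)}{\Phi^*}\ge1+\sum_{j=1}^N\nu_j\psi(t_j)+\sum_{j=2}^N\nu_j\psi(y_j)-o(1).
\end{equation}
By Step~1, we may apply~\eqref{eq:reduced} and~\eqref{eq:stable} to near-minimizers in~\eqref{eq:J}. This proves $\Jb_N(\Gamma)\sim\Phi^*$.

\emph{Step 5: uniqueness.} Suppose that $\nH H^2\sim\Phi^*$. By~\eqref{eq:reduced} and~\eqref{eq:stable}, all $t_j$ and $y_j$ tend to $1$, and $\Delta=o(\pp_2)$. Hence $x_j\to1$ for $j\ge2$.

It remains to identify the first damper. Let $\lambda=\pp_2/\pp_1>1$, and let $A\subset(0,\pp_2)$ be the set where the first case of~\eqref{eq:h0} applies. The ratio $|A|/\pp_2$ is a continuous function of $\lambda\in[1,\infty)$. It is at least $1/2$, with equality only at even integers. From $\Delta=o(\pp_2)$ we get
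\[
\frac{|A|}{\pp_2}\to\frac12,\qquad \int_{(0,\pp_2)\setminus A}h_0^2\dd t=o(\pp_2).
\]
The function $(1-2x)^2+(1-2x^2)^2$ has a positive minimum on $[0,1]$. Pair the values $1-2r^n$ and $1-2r^{2n}$ of $h_0$ for $1\le n\le\max(1,\lambda/4)$. Each interval is used at most twice, so the last integral is at least $c\,\pp_2$ whenever $\lambda\ge7/2$. Thus $\lambda<7/2$ eventually, and the first limit forces $\lambda\to2$. The second then forces $r\to1/2$, that is, $\vv_1\to2$. Finally, $\vv_2=\tilde\vv_2-\vv_1/\lambda\sim\vv_2^*$.
\end{proof}

The leading terms do not depend on the internal damping. For two dampers, $\Jb_2(\Gamma)\sim\frac12\Gamma^{-1/2}$, and the optimal positions are asymptotic to $\frac14\Gamma^{-1/2}$ and $\frac12\Gamma^{-1/2}$. For three dampers, $\Jb_3(\Gamma)\sim\frac18(12/\Gamma)^{3/4}$, and the optimal viscosities are asymptotic to $2$, $\Gamma/3$, and $2\Gamma/3$.

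The theorem also supports the use of continuous positions advocated in~\cite{MGT25}. A uniform grid can contain asymptotically optimal positions only if its number of points is at least of order $\Gamma^{1-2^{1-N}}$.

\section{Conclusions}\label{sec:conc}

For a string with positive internal damping and average displacement output, we determined the order of the smallest $\Htwo$ norm achievable with $N$ viscous dampers and a viscosity budget $\Gamma\ge1$. One damper leaves a positive floor under both forcings. Under uniform forcing, every fixed number of dampers does. Under boundary forcing, two dampers remove the floor, and about $\log_2\log\Gamma$ dampers come within a constant factor of any distribution of viscous damping. For that forcing, we solved the joint optimization of positions and viscosities asymptotically for each fixed $N\ge2$.

The leading constants for $\Ju_N$ and for the two benchmarks $J_\infty$ remain open. So does the optimal rate under boundary forcing when $d=0$, since our upper bound relies on internal damping to control the resonances between the strong dampers.

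\end{document}
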